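# Tight Submodularity-Ratio Guarantees for $k$-Regret Minimization Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-regret minimization query selects $k$ points of a dataset so that every linear utility function finds a nearly best point among them. Zheng et al. bounded the quality of greedy selection through the submodularity ratio $\gamma$ of the minimum happiness ratio. Their approximation ratio never exceeds $\gamma$, and bounds of this form are optimal for general set functions. We determine how far it can be improved for regret queries, with $\gamma$ defined over all subsets of the data. In every dimension, once $k$ is a large enough multiple of $\gamma^{-2}$, a pruning algorithm finds $k$ points with regret ratio $e^{-\Omega(\gamma^2k)}$ using $O(n)$ linear programs. For all $k\ge2$, the greedy algorithm that maximizes marginal gains has approximation ratio $1-e^{-\Omega(\gamma+\gamma^3k)}$. For $\gamma\le10^{-4}$, explicit high-dimensional datasets show that both exponents are optimal up to constant factors. The greedy bounds also cover the PresGreed algorithm of Zheng et al. whenever the heuristic assumed in their analysis holds. Without that heuristic, its ratio can be arbitrarily small even when $\gamma$ is close to 1.

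## I. Introduction

A system that supports multi-criteria decisions often has to show a few items to a user whose preferences it does not know. Nanongkai et al. [1] formalized this task as the $k$-regret minimization query. The query returns $k$ points, and it is judged by the largest fraction of utility that any user loses by seeing only those points. One minus this fraction is the minimum happiness ratio [2].

In fixed dimension $d$, regret ratio $O(k^{-2/(d-1)})$ is always achievable [3]–[5]. This says little when $d$ is large. For unrestricted $d$, approximating the happiness ratio within any finite factor is NP-hard [6]. A guarantee that is independent of $d$ therefore needs an assumption on the data.

Zheng, Dong, Wang, Zhang, Ma and Ma [7] proposed to use the submodularity ratio $\gamma$ and the curvature $\alpha$ of the happiness function. For their greedy algorithm PresGreed they state the approximation ratio
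$$\frac1\alpha\Big[1-\Big(1-\frac{\alpha\gamma}{k}\Big)^{k-1}\Big].\tag{1}$$
Their proof relies on their Heuristic 1, by which each point selected after the first has the largest marginal gain. The value (1) is at most $\gamma$. For $\alpha=1$, which is about the value seen in their experiments, it tends to $1-e^{-\gamma}$.

For general set functions there is essentially no room to improve this. The corresponding greedy bound is tight [9], and no algorithm with polynomially many value queries beats $1-e^{-\gamma}$ [10].

We show that happiness functions behave differently. Suppose that two points are about equally costly to delete and that neither helps to replace the other. After both are deleted, restoring one gains almost nothing, while restoring both gains a lot. A lower bound on $\gamma$ forbids such pairs. But a point is replaced by a convex combination, which can put substantial weight on only a few other points. So only a few points can matter at each scale of regret, whatever the dimension.

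**Contributions.** The results concern linear utilities and datasets with submodularity ratio at least $\gamma$.

- We prove that $O(\gamma^{-2})$ additional points halve the regret ratio of any set. Our algorithm Prune attains regret ratio $e^{-\Omega(\gamma^2k)}$ for $k\ge C\gamma^{-2}$, where $C$ is an absolute constant (Theorem 1). For fixed $\gamma$, this gives a polynomial-time approximation scheme in unrestricted dimension.
- Under the heuristic used for (1), we prove the ratio $1-e^{-\Omega(\gamma+\gamma^3k)}$ for $k\ge2$ (Theorem 2). It tends to 1 exponentially in $k$.
- For $\gamma\le10^{-4}$, we construct datasets that match both exponents up to constant factors (Theorem 3). Thus (1) has the right order for $k=O(\gamma^{-2})$ and not beyond. The dimension of these datasets is exponential in $\gamma^{-3}$.
- We show that neither hypothesis can be dropped. Theorems 1 and 2 of [7] fail without the heuristic, and our improvement fails if $\gamma$ is replaced by its greedy version $\gamma^G$ (Theorems 4 and 5).

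The results are asymptotic. The constants are large, and we have not optimized them.

**Road map.** Section II gives definitions and basic properties. Section III proves the guarantees, and Section IV constructs the worst-case datasets. Section V discusses related work, and Section VI concludes.

## II. Preliminaries

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive absolute constants. We write $S+p$ and $S-p$ for adding and removing a point. Table I lists the main symbols.

**Table I. Notations**

| Symbol | Description |
|---|---|
| $D,\ n,\ d$ | dataset, its size, its dimension |
| $H(S),\ R(S)$ | minimum happiness ratio, maximum regret ratio |
| $\Delta_S(T)$ | gain $H(S\cup T)-H(S)$ |
| $\gamma,\ \eta$ | lower bound on the submodularity ratio, $\eta=\gamma/10$ |
| $\rho(p,S),\ \pi^{p,S}$ | error and weights of the best replacement of $p$ from $S$ |
| $\omega_Y(A)$ | cost of deleting $A$ from $Y$ |

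### A. K-Regret Minimization

Let $D$ consist of $n$ points of $\mathbb R^d_{\ge0}$, with a positive entry in every dimension. For a utility vector $v\ge0$, put $v(S)=\max_{p\in S}v\cdot p$ and $v(\emptyset)=0$. Define
$$H(S)=H_D(S)=\inf_{v\ge0,\ v(D)>0}\frac{v(S)}{v(D)},\qquad R(S)=1-H(S).$$
The query asks for a set $S^*$ of at most $k$ points that maximizes $H$. The approximation ratio of $S$ is $H(S)/H(S^*)$.

We consider the three algorithms of [7].

- **Greedy** starts from $\emptyset$ and repeatedly adds a point of largest gain $\Delta_S(p)$.
- **PresGreed**, the happiness version of the algorithm of [1], starts with a point of largest first coordinate. It then repeatedly adds a point $p$ minimizing $H_{S+p}(S)$. Ties are broken by input order.
- **StocPresGreed** does the same, but in each iteration it examines only a uniform random sample of the remaining points.

A run is *gain-maximal* if every point after the first has the largest marginal gain. Every run of Greedy is gain-maximal. For PresGreed, this is the property that [7] takes from Heuristic 1.

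### B. Function Properties

To compute $H$ in our examples we use the following certificate. We have $H(S)=h$ if both conditions below hold:

1. For every $z\in D$, some $y\in\operatorname{conv}(S)$ satisfies $y\ge hz$ coordinatewise.
2. In some coordinate, the maximum over $S$ is $h$ times the maximum over $D$.

We call a coordinate as in condition 2 a *witness* for $S$. Always $H_{S+p}(S)\ge H_D(S)$, and equality holds if $p$ maximizes a witness coordinate over $D$.

For the guarantees we use the linear program
$$\rho(p,S)=\min\Big\{\sum_{z\in D}\nu_z:\ \sum_{q\in S}\pi_q\,q+\sum_{z\in D}\nu_z\,z\ge p,\ \ \sum_{q\in S}\pi_q\le1,\ \ \pi,\nu\ge0\Big\}.\tag{2}$$
Let $\pi^{p,S}$ be the vector $\pi$ in a basic optimal solution. It has at most $d+1$ nonzero entries. We write $\pi^{p,S}(A)$ for its total weight on $A\cap S$. With $V=\{v\ge0:v(D)\le1\}$, duality gives
$$\rho(p,S)=\max_{v\in V}\big(v\cdot p-v(S)\big).\tag{3}$$
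So $\rho(p,S)$ is nonnegative, nonincreasing in $S$, and zero for $p\in S$.

**Lemma 1.** *We have $R(S)=\max_{p\in D}\rho(p,S)$. For all $p\in D$, $S,A\subseteq D$ and $v\in V$,*
$$v\cdot p\le\rho(p,S)+\sum_{q\in S}\pi^{p,S}_q\,v\cdot q,\tag{4}$$
$$\rho(p,A)\le\rho(p,S)+\sum_{q\in S}\pi^{p,S}_q\,\rho(q,A).\tag{5}$$

*Proof.* By (3), $\max_p\rho(p,S)=\max_{v\in V}(v(D)-v(S))$. Scaling to $v(D)=1$ shows that this is $R(S)$. For (4), take the inner product of the first constraint of (2) with $v$. For (5), subtract $v(A)\ge\sum_q\pi^{p,S}_qv(A)$ from (4) and apply (3). ∎

For $A\subseteq Y\subseteq D$, define the *deletion cost*
$$\omega_Y(A)=\max_{x\in A}\rho(x,Y\setminus A),\qquad\omega_Y(\emptyset)=0,$$
and write $\omega_Y(p)$ for $\omega_Y(\{p\})$. Lemma 1 gives
$$\omega_Y(A)\le R(Y\setminus A)\le R(Y)+\omega_Y(A).\tag{6}$$
The costs of sets that barely use each other do not add up.

**Lemma 2.** *Let $A\subseteq Y$ be the disjoint union of $A_1,\dots,A_m$. Suppose that $\omega_Y(A_i)\le t$ and $\pi^{x,Y\setminus A_i}(A)\le\beta<1$ for all $i$ and all $x\in A_i$. Then $\omega_Y(A)\le t/(1-\beta)$.*

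*Proof.* For $x\in A_i$, (5) with $S=Y\setminus A_i$ gives $\rho(x,Y\setminus A)\le t+\beta\,\omega_Y(A)$. Maximize over $x$. ∎

### C. Submodularity Ratio

As in [7]–[9], the dataset has *submodularity ratio at least* $\gamma\in(0,1]$ if
$$\sum_{p\in T\setminus S}\Delta_S(p)\ge\gamma\,\Delta_S(T)\qquad\text{for all }S,T\subseteq D.\tag{7}$$
The greedy version $\gamma^G$ requires (7) only when $S$ is a prefix of the greedy run and $|T|=k$.

**Example 1.** Suppose that $\omega_D(p)=0.100$ and $\omega_D(q)=0.099$, and that neither point has positive weight in the replacement of the other. Let $S=D-p-q$. Lemma 2 and (6) give $R(S)=0.100$. The gains of $p$ and $q$ are $0.001$ and $0$, and their joint gain is $0.100$. Hence $\gamma\le0.01$.

## III. Algorithms with Exponential Guarantees

In this section $D$ satisfies (7), and $\eta=\gamma/10$. We first describe Prune and reduce its analysis to counting costly points. We then bound that count and derive the greedy guarantee.

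### A. Pruning Algorithm

Prune keeps a given base set $B$ and at most $k$ further points. To answer a query, take $B=\emptyset$. The algorithm does not need to know $\gamma$.

> **Algorithm 1: Prune$(D,B,k)$**
> 1. Let $Y=D$.
> 2. While $|Y\setminus B|>k$, repeat Lines 3–6.
> 3. For each $p\in Y\setminus B$, compute $\omega_Y(p)$ and $\pi^{p,Y-p}$ by (2).
> 4. Let $W$ be the $\lceil|Y\setminus B|/2\rceil$ points of $Y\setminus B$ of smallest cost.
> 5. Find $Z\subseteq W$ with $|Z|\ge|W|/8$ and $\pi^{p,Y-p}(Z)\le1/2$ for all $p\in Z$.
> 6. Delete $\min\{|Z|,\ |Y\setminus B|-k\}$ points of $Z$ from $Y$.
> 7. Return $Y$.

Line 5 uses the standard greedy cut argument. Color the points of $W$ one by one with four colors. Give each point the color with which it exchanges the least weight, counting both directions and only the points already colored. The total weight inside color classes is then at most $|W|/4$. So at least half of the points put weight at most $1/2$ on their own class. Some class contains at least $|W|/8$ such points, and they form $Z$.

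Every round but the last removes at least $1/16$ of $Y\setminus B$. Hence Prune solves at most $16n$ linear programs.

Let $r=R(B)$. We may assume $r>0$. Note that $\omega_Y(p)\le r$ whenever $B\subseteq Y$ and $p\in Y\setminus B$.

We call $(D,B)$ *$(\kappa,K)$-sparse*, where $\kappa\ge1$, if the following holds. For every $Y$ with $B\subseteq Y\subseteq D$ and every $w\in(0,r]$ with $w\ge\kappa R(Y)$, at most $K\ln(8r/w)$ points $p\in Y\setminus B$ have $\omega_Y(p)\ge w$.

**Lemma 3.** *If $(D,B)$ is $(\kappa,K)$-sparse and $k\ge30K\ln(6\kappa)$, then Prune returns a set with regret ratio at most $e^{-k/(4K)}r$.*

*Proof.* Consider a round that starts with $|Y\setminus B|=m$ and $R(Y)=E$. Let $w$ be the largest cost in $W$. At least $m/2$ points have cost at least $w$. By sparsity, either $w\le\kappa E$ or $w\le8re^{-m/(2K)}$. Apply Lemma 2 to the deleted points, as singletons, with $\beta=1/2$. By (6), the regret ratio after the round is at most
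$$E+2w\le3\kappa E+16re^{-m/(2K)}.$$

Number the rounds $i=0,1,\dots$ backwards from the last. Round $i$ has $m\ge(16/15)^ik\ge(1+i/15)k$. The initial regret ratio is zero, so the final one is at most
$$16re^{-k/(2K)}\sum_{i\ge0}\big(3\kappa e^{-k/(30K)}\big)^i\le32re^{-k/(2K)}\le re^{-k/(4K)}.\qquad∎$$

### B. Regret Guarantee of Pruning

The next lemma is a robust form of Example 1.

**Lemma 4.** *Let $s\ge1$, $\beta=\eta/s$, $t>0$ and $R(Y)\le\beta t$. Let $A_1,A_2\subseteq Y$ be disjoint sets of at most $s$ points each, with $\omega_Y(A_1),\omega_Y(A_2)\in[t,(1+\beta)t]$. Then $\pi^{x,Y\setminus A_i}(A_{3-i})>\beta$ for some $i\in\{1,2\}$ and $x\in A_i$.*

*Proof.* Suppose not, and put $T=A_1\cup A_2$ and $S=Y\setminus T$. Since $\beta\le0.1$, Lemma 2 and (6) give
$$R(S)\le\beta t+\frac{1+\beta}{1-\beta}\,t\le(1+4\beta)t.$$
For $x\in T$, the set $S+x$ lies in $Y\setminus A_1$ or in $Y\setminus A_2$, so $R(S+x)\ge t$. Therefore
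$$\sum_{x\in T}\Delta_S(x)\le2s\cdot4\beta t=0.8\gamma t.$$
But $\Delta_S(T)=R(S)-R(Y)\ge0.9t$, which contradicts (7). ∎

For single points, Lemma 4 gives a counting rule. Let $t>0$ and $R(Y)\le\eta t$. Let $U\subseteq Y$ consist of points with costs in the *window* $[t,(1+\eta)t]$. Suppose that each $p\in U$ has $\pi^{p,Y-p}_q>\eta$ for at most $m$ points $q\in U$. Every pair in $U$ carries such a weight in at least one direction, so $\binom{|U|}2\le m|U|$. Hence
$$|U|\le2m+1.\tag{8}$$

**Lemma 5.** *$(D,B)$ is $(1/\eta,K)$-sparse with $K=O(\gamma^{-1}\min\{d,\gamma^{-1}\})$.*

*Proof.* The interval $[w,r]$ is covered by $O(\gamma^{-1}\ln(8r/w))$ windows with $t\ge w$. In each of them, (8) holds with $m=\min\{d+1,1/\eta\}$. ∎

Lemma 5 says nothing about costs between $R(Y)$ and $R(Y)/\eta$. Used alone, it would lose a factor $\ln(1/\gamma)$ in the greedy exponent. We remove this loss by examining each costly point inside a much more accurate set.

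**Lemma 6.** *$(D,B)$ is $(4,K)$-sparse with $K=O(\gamma^{-2})$.*

*Proof.* Let $B\subseteq Y_0\subseteq D$, $0<w\le r$ and $R(Y_0)\le\delta$, where $\delta=w/4$. Put
$$I=\{p\in Y_0\setminus B:\omega_{Y_0}(p)\ge w\},\qquad\ell=\ln(8r/w).$$
We must show that $|I|=O(\ell/\eta^2)$.

*Step 1: disjoint caps.* For $p\in I$, use (3) to choose $v_p\in V$ with $v_p\cdot p-v_p(Y_0-p)\ge w$. Define
$$\operatorname{def}_p(x)=v_p(D)-v_p\cdot x\ge0,\qquad C_p=\{x\in D:\operatorname{def}_p(x)<\delta\}.$$
Then $v_p(D)\ge w$ and $C_p\cap B=\emptyset$. For $x\in D$, (4) with $S=Y_0$ gives
$$\operatorname{def}_p(x)\ge(1-\pi^{x,Y_0}_p)\,w-\delta.$$
So $x\in C_p$ forces $\pi^{x,Y_0}_p>1/2$. The caps $C_p$ are therefore pairwise disjoint.

For any $x$ and $S$, (4) also gives $\sum_q\pi^{x,S}_q\operatorname{def}_p(q)\le\operatorname{def}_p(x)+\rho(x,S)$. Consequently
$$\pi^{x,S}(D\setminus C_p)\le\frac{\operatorname{def}_p(x)+\rho(x,S)}{\delta}.\tag{9}$$

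*Step 2: an accurate set.* Put $s=\ln(1/\eta)$, $\beta=\eta/s$ and $\tau=\eta^4\delta$. Note that $s\ge1$ and $\beta\ge\eta^2$. By Lemmas 3 and 5, there is $Y\supseteq B$ with
$$R(Y)\le\eta^2\tau,\qquad|Y\setminus B|=O\big((s+\ell)/\eta^2\big).$$
At most $|Y\setminus B|/s=O(\ell/\eta^2)$ caps contain more than $s$ points of $Y$. We discard their indices.

Fix a remaining $p$, and let $A_p^0=\{x\in Y:\operatorname{def}_p(x)<2\tau\}\subseteq C_p$. The vector $v_p$ shows that $R(Y\setminus A^0_p)\ge2\tau$. By (6), $\omega_Y(A_p^0)\ge\tau$. Choose an inclusion-minimal $A_p\subseteq A_p^0$ with $\omega_Y(A_p)\ge\tau$. It has at most $s$ points. Call $p$ *shallow* if $\omega_Y(A_p)\le3\tau/\eta$, and *deep* otherwise.

*Step 3: shallow indices.* If $p$ is shallow and $x\in A_p$, then (9) gives
$$\pi^{x,Y\setminus A_p}(D\setminus C_p)\le(2+3/\eta)\,\eta^4\le\beta.$$
Also $R(Y)\le\beta\tau$. By Lemma 4, the costs $\omega_Y(A_p)$ of two shallow indices differ by a factor of more than $1+\beta$. These costs lie in $[\tau,3\tau/\eta]$. So the number of shallow indices is $O(s/\beta)=O(s^2/\eta)=O(\eta^{-2})$.

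*Step 4: deep indices.* For deep $p$, let $x_p\in A_p$ attain the maximum in $\omega_Y(A_p)$. By minimality, $\omega_Y(A_p-x_p)<\tau$. By (9), each $x\in A_p-x_p$, when replaced from $Y\setminus(A_p-x_p)$, puts weight at most $3\tau/\delta\le1/2$ outside $C_p$.

Delete the sets $A_p-x_p$ from $Y$ for all deep $p$, and call the result $Y'$. Lemma 2 and (6) give $R(Y')\le3\tau$. Since $B\subseteq Y'-x_p\subseteq Y\setminus A_p$,
$$3\tau/\eta<\omega_{Y'}(x_p)\le r.$$

Cover this range by the windows with left ends $t_j=(3\tau/\eta)(1+\eta)^j\le r$, for $j\ge0$. Each satisfies $R(Y')\le\eta t_j$. By (9), a point $x_p$ in window $j$ puts total weight at most $\min\{1,2t_j/\delta\}$ on the other points $x_{p'}$. By (8), the number of deep indices is at most
$$\sum_j\Big(1+\frac2\eta\min\Big\{1,\frac{2t_j}{\delta}\Big\}\Big).$$
There are $O((s+\ell)/\eta)$ windows, and $O(\ell/\eta)$ of them have $t_j>\delta$. Over the others, the geometric sum $\sum t_j/\delta$ is $O(1/\eta)$. The total is $O(\ell/\eta^2)$. ∎

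**Theorem 1.** *Let $D$ have submodularity ratio at least $\gamma$, in any dimension, and let $B\subseteq D$. If $k\ge C\gamma^{-2}$, then Prune returns $Y\supseteq B$ with $|Y\setminus B|\le k$ and*
$$R(Y)\le e^{-c\gamma^2k}R(B).$$
*If $k\ge C(d/\gamma)\ln(2/\gamma)$, its output satisfies $R(Y)\le e^{-c\gamma k/d}R(B)$.*

*Proof.* Combine Lemma 3 with Lemma 6 for the first bound, and with Lemma 5 for the second. ∎

Theorem 1 gives an approximation scheme. Given $\gamma$ and $\varepsilon\in(0,1)$, run Prune if $k$ exceeds a suitable multiple of $\gamma^{-2}\ln(2/\varepsilon)$. Otherwise try all sets of $k$ points. This achieves ratio $1-\varepsilon$ with $n^{O(\gamma^{-2}\ln(2/\varepsilon))}$ linear programs, in any dimension.

The theorem also limits how large $\gamma$ can be. For every dataset and every $k$ with $R(S^*)>0$,
$$\gamma=O\left(\sqrt{\frac{\ln(2/R(S^*))}{k}}\right).$$
For example, if the optimal regret ratio for some $k\ge2$ is at least $k^{-O(1)}$, then (1) is $O(\sqrt{\ln k/k})$ on that dataset, for every output size.

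### C. Approximation Guarantee of Greedy Selection

**Theorem 2.** *Let $D$ have submodularity ratio at least $\gamma$, in any dimension, and let $2\le k\le n$. The output $S_k$ of any gain-maximal run satisfies*
$$R(S_k)\le e^{-c\gamma^3k},\qquad H(S_k)\ge\big(1-e^{-c(\gamma+\gamma^3k)}\big)H(S^*).$$

*Proof.* Let $S$ be the current set. By Theorem 1 with $B=S$, some set $T$ of $O(\gamma^{-2})$ points has $\Delta_S(T)\ge R(S)/2$. By (7), some single point has gain $\Omega(\gamma^3)R(S)$. So each of the last $k-1\ge k/2$ steps multiplies the regret ratio by at most $1-\Omega(\gamma^3)$. This proves the first bound.

Next, apply (7) with $T=S^*$, as in [8]. Each of these steps gains at least $(\gamma/k)(H(S^*)-H(S))$. Hence $H(S_k)\ge(1-e^{-\gamma/2})H(S^*)$. The first bound gives $H(S_k)\ge(1-e^{-c\gamma^3k})H(S^*)$. Taking the better of the two and decreasing $c$ proves the claim. ∎

## IV. Worst-Case Evaluation

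We now construct one family of datasets that matches both exponents. We then test the two hypotheses of Theorem 2.

### A. Dataset Construction

Fix an integer $b\ge13$, and put
$$N=b^2,\qquad M=\lceil b^3/4\rceil,\qquad\sigma=1/30.$$
A *block* has a set $P=\{1,\dots,N\}$ of *essential points* and a set $Q$ of $M$ *decoys*. A set $S\subseteq P\cup Q$ is *complete* if it contains $P$. We first define a set function that is small unless $S$ is complete. We then realize it as a happiness function.

**The set function.** Put $T_S=P\setminus S$, $j_S=|S\cap P|$ and $x_S=|S\cap Q|/M$. Let $f(0)=0$, and $f(j)=(j-1+1/b)/N$ for $j\ge1$. For nonempty $T\subseteq P$, let
$$a(T)=\sum_{p\in T}e^{-p/b},\qquad g(T)=\frac1b\max\Big\{0,\ \ln\frac{b}{3a(T)}\Big\}.$$
Set $F(S)=1$ for complete $S$. For incomplete $S$, set
$$L(S)=\sigma\Big[f(j_S)+\big(1-f(j_S)\big)\frac{x_S}2\Big],\qquad F(S)=L(S)+\sigma g(T_S).$$
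The function $F$ is monotone. The term $L$ follows the tight example of Bian et al. [9] and makes decoys attractive. The term $g$ keeps the total gain of the missing essential points at $\Omega(1/b)$, however few are missing.

We claim that every incomplete $S$ satisfies
$$g(T_S)\le\frac{2\max\{0,j_S-1\}}{N}\le2f(j_S).\tag{10}$$
Write $j=j_S$. If $j\le N-b$, then
$$a(T_S)\ge\sum_{p=j+1}^{j+b}e^{-p/b}\ge be^{-1-j/b}\ge\frac b3\,e^{-(j-1)/b},$$
because $e^{1+1/b}<3$. This gives (10). If $j>N-b$, then $a(T_S)\ge e^{-b}$, so $g(T_S)\le1+\ln(b/3)/b<1.2<2(j-1)/N$.

It follows that $F(\emptyset)=0$, and that $F(S)\le3L(S)\le0.1$ for incomplete $S$.

**Lemma 7.** *$F$ has submodularity ratio at least $1/(360b)$.*

*Proof.* Complete sets have no gains, so let $S$ be incomplete and put $T=T_S$. When adding a set to $S$, add its decoys first. Their joint gain equals the sum of their individual gains, since $F$ is affine in $x_S$. Then add its essential points $T'\subseteq T$, where $t=|T'|\ge1$. Let $\Gamma\le1$ be the gain of this second step, and let $\Sigma$ be the sum of the individual gains of $T'$ at $S$. It suffices to show that $\Sigma\ge\sigma\Gamma/(12b)$.

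*Case 1: $|T|=1$.* Then $\Sigma=1-F(S)\ge\Gamma$.

*Case 2: $j_S=0$.* Each essential point gains at least $\sigma/(2bN)$. If $t<N$, then (10) gives $\Gamma\le3\sigma f(t)\le t/N$. If $t=N$, then $\Gamma\le1=t/N$. So $\Sigma\ge\sigma\Gamma/(2b)$.

*Case 3: $j_S\ge1$ and $|T|\ge2$.* Put $y=a(T')/a(T)$. We show that
$$\Sigma\ge\frac{\sigma t}{2N}\qquad\text{and}\qquad\Sigma\ge\frac{\sigma y}{6b}.$$
The first bound comes from $L$. If $a(T)>b/3$, then $y\le3t/b$, and the first bound implies the second. If $a(T)\le b/3$, then
$$g(T-p)-g(T)=-\frac1b\ln\Big(1-\frac{e^{-p/b}}{a(T)}\Big)\ge\frac{e^{-p/b}}{b\,a(T)},$$
and summing over $T'$ gives $\Sigma\ge\sigma y/b$.

If $y\ge1/2$, we get $\Sigma\ge\sigma/(12b)$, which suffices. If $y<1/2$, then $T'\ne T$ and
$$\Gamma\le\frac{\sigma t}N+\frac\sigma b\ln\frac1{1-y}\le\frac{\sigma t}N+\frac{2\sigma y}b\le14\Sigma.\qquad∎$$

**The points.** For incomplete $S$ and $p\in T_S$, put $T_S^p=\{q\in T_S:q\ge p\}$ and
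$$h_p(S)=L(S)+\sigma\min\{g(T_S^p),\ 2f(j_S)\}.$$
By (10), $F(S)\le h_p(S)\le3L(S)$. The first inequality is an equality for $p=\min T_S$, and for every $p$ if $j_S=0$.

Create one coordinate for each nonempty incomplete set $A$, and define
$$z[A]=\begin{cases}1,&z\in A,\\[2pt] 1/h_z(A),&z\in P\setminus A,\\[2pt] \frac1N\sum_{p\in P}p[A],&z\in Q\setminus A.\end{cases}$$

**Lemma 8.** *The happiness function of these points is $F$. For nonempty $S$ and every point $z$, some $y\in\operatorname{conv}(S)$ satisfies $y\ge F(S)z$. If $S$ is also incomplete, then coordinate $S$ is a witness for $S$.*

*Proof.* In coordinate $S$, the points of $S$ have value 1 and the overall maximum is $1/F(S)$. So only the claim about $y$ remains.

All entries are at least 1, so every decoy is dominated by the centroid of $P$. By averaging, it suffices to treat essential points $z$. Those in $S$ are trivial. We therefore fix $p\in T_S$ and find $y\in\operatorname{conv}(S)$ with $y\ge h_p(S)\,p$.

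Define
$$c_q=\frac1M\quad(q\in Q),\qquad c_q=\frac3N+\frac{\mathbf 1[q>p]}b\,e^{-(q-p)/b}\quad(q\in P).$$
These numbers sum to at most $1+3+1=5$. Give each $q\in S$ the weight $6\sigma c_q=c_q/5$, and put the remaining weight on any point of $S$. Let $y$ be the resulting convex combination.

Consider a coordinate $A$. If $p\in A$, then $y[A]\ge1\ge h_p(S)\,p[A]$. So let $p\notin A$. Put $P'=P\cap(S\setminus A)$, $Q'=Q\cap(S\setminus A)$ and
$$\Lambda=\sum_{q\in P'}c_q+\frac{|T_A|}N\sum_{q\in Q'}c_q.$$
An essential point $q\notin A$ has $q[A]-1\ge\frac1{3L(A)}-1\ge\frac1{6L(A)}$. Hence a decoy $q\notin A$ has $q[A]-1\ge\frac{|T_A|}{6NL(A)}$. Therefore
$$y[A]\ge1+\frac{\sigma\Lambda}{L(A)}.\tag{11}$$

We now bound $h_p(S)-h_p(A)$. We have $f(j_S)-f(j_A)\le|P'|/N$ and $1-f(j_A)\le2|T_A|/N$. So
$$\frac{L(S)-L(A)}\sigma=\big(f(j_S)-f(j_A)\big)\Big(1-\frac{x_S}2\Big)+\big(1-f(j_A)\big)\frac{x_S-x_A}2\le\frac{|P'|}N+\frac{|T_A|}N\cdot\frac{|Q'|}M.$$
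Also $a(T^p_S)\ge e^{-p/b}$ and $T^p_A\setminus T^p_S=\{q\in P':q>p\}$. Using $\ln(1+u)\le u$,
$$g(T^p_S)-g(T^p_A)\le\frac1b\sum_{q\in P',\,q>p}e^{-(q-p)/b}.$$
From $A$ to $S$, the minimum in the definition of $h_p$ thus increases by at most this bound plus $2|P'|/N$. Altogether, $h_p(S)-h_p(A)\le\sigma\Lambda$. Since $h_p(A)\ge L(A)$, (11) gives
$$h_p(S)\,p[A]=\frac{h_p(S)}{h_p(A)}\le1+\frac{\sigma\Lambda}{L(A)}\le y[A].\qquad∎$$

**The dataset.** Scale each coordinate of the block to have maximum 1. This does not affect Lemma 8. Take copies $i=0,\dots,k$ of the block, each with its own points and coordinates, and put $\theta_i=4^{-i}$. In coordinate $A$ of copy $i$, a point $z$ of that copy has value $1-\theta_i+\theta_iz[A]$. Every other point has value $1-\theta_i$. Call this dataset $D_{b,k}$, and let $S^{(i)}$ be the part of $S$ in block $i$.

**Lemma 9.** *On $D_{b,k}$ we have $R(S)=\max_i\theta_i\big(1-F(S^{(i)})\big)$, and the submodularity ratio is at least $1/(720b)$.*

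*Proof.* The formula holds for $S=\emptyset$, so let $S\ne\emptyset$. Put $r_i=1-F(S^{(i)})$. If $r_i>0$, coordinate $S^{(i)}$ of block $i$ shows that $R(S)\ge\theta_ir_i$. When $S^{(i)}=\emptyset$, any coordinate of block $i$ shows this.

Conversely, let $z$ lie in block $i$. If $S^{(i)}=\emptyset$, any point of $S$ dominates $(1-\theta_i)z$. Otherwise take the combination $y$ from Lemma 8. In a coordinate of block $i$ it has value at least
$$1-\theta_i+\theta_i(1-r_i)z[A]\ge(1-\theta_ir_i)\big(1-\theta_i+\theta_iz[A]\big),$$
since $z[A]\le1$. In the other coordinates it agrees with $z$. This proves the formula.

Each $r_i$ lies in $\{0\}\cup[0.9,1]$. So if $R(S)>0$, the maximum is attained at the first incomplete block $i$. The gain of any set is at most $\theta_i$ times the $F$-gain of its part in block $i$. A single point of block $i$ gains exactly $\theta_i$ times its $F$-gain, unless it completes the block. In that case it gains at least $\theta_i(r_i-1/4)\ge\theta_ir_i/2$. Lemma 7 now gives the ratio. ∎

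### B. Tightness Results

**Theorem 3.** *For every $0<\gamma\le10^{-4}$ and $k\ge2$, there is an ordered dataset with submodularity ratio at least $\gamma$ on which the following hold.*

1. *Every set of at most $k$ points has regret ratio at least $0.9\,e^{-C\gamma^2k}$.*
2. *The output $S_k$ of Greedy, with any tie-breaking, satisfies*
$$R(S_k)\ge0.9\,e^{-C\gamma^3k},\qquad\frac{H(S_k)}{H(S^*)}\le1-e^{-C(\gamma+\gamma^3k)}.$$
3. *The run of PresGreed is a run of Greedy. So it is gain-maximal and satisfies the same bounds.*

*Proof.* Take $D_{b,k}$ with $b=\lfloor1/(720\gamma)\rfloor\ge13$. By Lemma 9, its submodularity ratio is at least $\gamma$.

*Part 1.* A set of $k$ points completes at most $\lfloor k/N\rfloor$ blocks. Its regret ratio is therefore at least $0.9\cdot4^{-\lfloor k/N\rfloor}$.

*Part 2.* The points with positive gain are exactly the unselected points of the first incomplete block $i$. While no essential point of that block is selected, a decoy gains $\theta_i\sigma/(2M)$. By (10), an essential point gains at most $\theta_i\sigma/b^3$, which is strictly less. So Greedy takes all decoys of a block, then its essential points, and then moves to the next block. Hence $R(S_k)\ge0.9\cdot4^{-\lfloor k/M\rfloor}$.

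For $k\le M$ we have $H(S_k)=\sigma k/(2M)$. We bound the approximation ratio in three ranges.

- If $k<N$, then $k$ essential points of block 0 have happiness ratio at least $\sigma(k-1)/N\ge\sigma k/(2N)$. The approximation ratio is at most $N/M\le4/b$.
- If $N\le k\le M$, then completing block 0 gives $H(S^*)\ge3/4$. The approximation ratio is at most $k/(45M)$.
- If $k>M$, put $i=\lfloor k/M\rfloor\ge1$. Since $M\ge3N$, we can complete $i+1$ blocks with $k$ points. So $R(S^*)\le4^{-i-1}$. The approximation ratio is at most
$$1-\big(R(S_k)-R(S^*)\big)\le1-0.65\cdot4^{-i}\le1-e^{-3k/M}.$$

Since $u\le1-e^{-2u}$ on $[0,1/2]$, the ratio is at most $1-e^{-8/b-3k/M}$ in all three ranges.

*Part 3.* List the blocks in order. Within a block, list the decoys first and then the essential points $1,\dots,N$. This list is a run of Greedy, because the missing essential point of smallest index decreases $a(T)$ the most.

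Let $z'$ be the last decoy of a block. In that block's coordinate $\{z'\}$, all other points of the block attain the maximum. Make this coordinate of block 0 the first coordinate. Then PresGreed starts with the first listed point.

Now let $S$ be a nonempty prefix of the list, with first incomplete block $i$. We check that the next listed point maximizes a witness coordinate.

- If $S^{(i)}=\emptyset$, use coordinate $\{z'\}$ of block $i$.
- If $S^{(i)}\ne\emptyset$ contains only decoys, then all $h_p(S^{(i)})$ are equal. So every unselected point of the block maximizes coordinate $S^{(i)}$.
- Otherwise the next point is $\min T_{S^{(i)}}$, which maximizes coordinate $S^{(i)}$.

The next listed point therefore minimizes $H_{S+p}(S)$, and it wins any tie. ∎

Theorems 1–3 settle both worst cases over datasets of unrestricted dimension with submodularity ratio at least $\gamma$, for $\gamma\le10^{-4}$. For $k\ge C\gamma^{-2}$, the worst optimal regret ratio is $e^{-\Theta(\gamma^2k)}$. For $k\ge2$, the worst approximation ratio of a gain-maximal run is $1-e^{-\Theta(\gamma+\gamma^3k)}$.

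### C. Necessity of the Hypotheses

Theorems 1 and 2 of [7] are stated without Heuristic 1 as a hypothesis. For fixed $k\ge2$ and fixed sampling parameters, their bounds stay away from zero as $\gamma\to1$. The next result shows that both are false in that form.

**Theorem 4.** *For every $k\ge2$ and $\xi\in(0,1/2)$, there is a dataset of dimension $O(k/\xi)$ with submodularity ratio at least $1-2\xi$ and $H(S^*)\ge1-\xi$ on which PresGreed has happiness ratio at most $\xi$. On the same dataset, StocPresGreed has expected happiness ratio at most $2\xi$ for every positive sample size.*

*Proof.* Let $m=k+\lceil k/\xi\rceil$ and
$$o=(1-\xi,\ 1-\xi^2,\ \dots,\ 1-\xi^m,\ 1).$$
For $j\le m$, obtain $p_j$ from $\xi o$ by raising coordinate $j$ to 1. Let $D=\{o,p_1,\dots,p_m\}$, and put $\phi(S)=1-\max\{\xi^j:p_j\notin S\}$, where $\max\emptyset=0$.

We have $p_i\ge\xi o$ and $o\ge(1-\xi^j)p_j$ for all $i,j$. As witness, take the first coordinate $j$ with $p_j\notin S$, or the last coordinate if there is none. For nonempty $S$, this gives $H(S)=\phi(S)$ if $o\in S$, and $H(S)=\xi\phi(S)$ otherwise.

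We verify (7) for nonempty $T$ disjoint from $S$.

- If $o\in T$, then $\Delta_S(o)\ge(1-\xi)^2$ and $\Delta_S(T)\le1$.
- If $o\notin T$ and $S=\emptyset$, each point of $T$ gains at least $\xi(1-\xi)$, and $\Delta_S(T)\le\xi$.
- Otherwise $\Delta_S(T)=0$ unless $T$ contains the first missing $p_j$. That point alone gains at least $(1-\xi)\Delta_S(T)$.

Both algorithms start with $p_1$. While $o\notin S$, we have $H_{S+o}(S)\ge\xi$, whereas $H_{S+p_j}(S)\le\xi(1-\xi^j)$ for every missing $p_j$. So $o$ is selected only if no other point is examined. This never happens for PresGreed. For StocPresGreed, its probability over the whole run is at most $k/(m-k)\le\xi$. ∎

The experiments of [7] measure $\gamma^G$, which involves only sets of at most $2k$ points. On such sets, happiness functions are arbitrary up to scaling.

**Theorem 5.** *Let $\varphi$ be a monotone set function on more than $2k$ elements, with values in $[0,1]$ and $\varphi(\emptyset)=0$. There is a dataset on these elements with $H(S)=\varphi(S)/(2k)$ whenever $|S|\le2k$.*

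*Proof.* Create a coordinate for each nonempty $A$ with $|A|\le2k$. Put $p[A]=\varphi(A)/(2k)$ for $p\in A$, and $p[A]=1$ otherwise. Let $y$ be the centroid of a nonempty $S$ with $|S|\le2k$. If $S\subseteq A$, then $y[A]=\varphi(A)/(2k)\ge\varphi(S)/(2k)$. Otherwise $y[A]\ge1/|S|\ge\varphi(S)/(2k)$. All entries are at most 1, and coordinate $S$ is a witness. ∎

For every $\gamma\in(0,1]$ and $k\ge2$, Bian et al. [9, Section 3.3] give a monotone function with submodularity ratio $\gamma$ on which a run of Greedy has ratio exactly $1-(1-\gamma/k)^k$. After scaling it and adding dummy elements, Theorem 5 turns it into a dataset with $\gamma^G\ge\gamma$ and the same approximation ratio. So Theorem 2 does not hold with $\gamma^G$ in place of $\gamma$.

## V. Related Work

Nanongkai et al. [1] introduced regret minimization and the selection rule of PresGreed. Agarwal et al. [3], Cao et al. [4] and Xie et al. [5] obtained the rate $O(k^{-2/(d-1)})$ in fixed dimension. Luenam et al. [6] gave approximation schemes for the happiness ratio in fixed dimension and proved inapproximability in unrestricted dimension. Our scheme fixes $\gamma$ instead of $d$. The closest work is that of Zheng et al. [7], who brought $\gamma$ to this problem. Their analysis treats $H$ as a general monotone set function.

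For general set functions, Nemhauser et al. [11] proved the greedy ratio $1-1/e$ in the submodular case. Das and Kempe [8] introduced the submodularity ratio and proved $1-e^{-\gamma}$. Bian et al. [9] added curvature and tight examples, and Harshaw et al. [10] proved the value-oracle lower bound. The averaging step in Theorem 2 comes from [8], and our decoys follow [9]. Krause et al. [12] observed that greedy selection can be arbitrarily bad for a minimum of submodular functions. Theorem 4 concerns a different selection rule and an objective that is almost submodular.

On the geometric side, Blum et al. [13] approximate convex hulls in Euclidean distance with a dimension-free size bound that is relative to the optimal size. Theorem 1 bounds the optimal size itself under (7). Deleting many weakly interacting points per round is in the spirit of the Dobkin–Kirkpatrick hierarchy [14]. Zeighami and Wong [15] delete points one at a time for the average regret ratio. Indexing coordinates by subsets is a variant of the classical Fréchet embedding.

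## VI. Conclusion

For regret queries, a lower bound $\gamma$ on the submodularity ratio forces the regret ratio to decay exponentially in every dimension. For small $\gamma$ and unrestricted dimension, the worst-case rate per point is $\Theta(\gamma^2)$ for optimal sets and $\Theta(\gamma^3)$ for gain-maximal greedy selection. The assumption used in [7] thus yields much more than (1). It is also restrictive, because a constant $\gamma$ is possible only on data that can be summarized to error $\varepsilon$ by $O(\log(1/\varepsilon))$ points.

Our matching datasets have exponential dimension, and Theorem 1 shows that the decay is faster when $d$ is much smaller than $1/\gamma$. The optimal rate as a joint function of $\gamma$ and $d$ remains open.
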